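# Sharper Reliable Forecasts Never Hurt: Guarded Myopic Co-Optimization of a Battery and Flexible Demand under Net Energy Metering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prosumer with one battery and flexible demand is considered under net energy metering. The myopic co-optimization (MCO) algorithm of Alahmed, Tong, and Zhao uses no forecast, yet it outperformed model predictive control (MPC) in their simulations. We ask whether forecasts can be used so that better information never lowers the realized reward. Forecasts are modeled as sets of scenarios, and are called reliable if they contain the truth and shrink over time. We propose guarded MCO, which departs from the myopic action only as far as all scenarios agree it should. Under reliable forecasts, it earns at least as much as MCO on every sample path, and sharpening the forecasts never lowers its reward. Consequently, the reward of MPC with exact forecasts and a constant salvage value is nondecreasing in the window length when ties are broken toward MCO. A converse is proved for a lossless battery with slack power limits, a flat tariff, a fixed strictly concave utility, and uncertain net renewables and salvage value. There, every admissible memoryless rule with this monotonicity is a guarded MCO inside the net-zero zone, except possibly in the last three intervals.

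**Index Terms.** Battery storage, flexible demand, model predictive control, net energy metering, value of information.

## I. Introduction

Under net energy metering (NEM), exported energy earns less than imported energy costs. A prosumer therefore gains by coordinating storage and consumption with renewable generation. Alahmed, Tong, and Zhao [1] proposed a closed-form algorithm for this task, myopic co-optimization (MCO). It values stored energy at a constant rate and clips the resulting action at the state-of-charge (SoC) limits.

MCO is model predictive control (MPC) with a window of one interval. In the experiments of [1], it beat MPC with a window of four, whose optimality gap was more than 15 times larger in several cases. This raises a question: *is there a way to add forecasts to MCO so that knowing more never makes the prosumer worse off, on any sample path?*

Removing forecast errors does not obviously settle the matter. A correct but partial view of the future changes the SoC, and the new SoC may be worse for events not yet in view. We show that the constant energy value of MCO prevents a net loss from this effect. We also show, in a special case, that a constant energy value is necessary.

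### A. Related Work

For a decision maker who acts optimally under a known law, more information cannot lower the expected reward [2]. This says nothing about individual paths or suboptimal controllers. In general, a longer look-ahead can make a rolling-horizon controller worse even in a deterministic problem [3, Ch. 2]. For batteries, the comparison of MPC with simple rules and the effect of its window have been studied empirically [4], [5].

The closest theory concerns forecast horizons. Cruise et al. [6] and Prat et al. [7] identify windows long enough for the first storage decision to be exactly optimal. Bracketing that decision between the solutions for extreme futures is a classical device [7], [8]. Our results order the total rewards of all windows, including those too short to be optimal.

Three further ingredients have precedents. Lazy capacity provisioning [9] projects its previous state onto bounds for the offline optimum and obtains a competitive ratio. Rules that project a fixed target onto the interval of efficient choices were characterized in static social choice by Thomson [10] and by Ching and Thomson [11]; Lemma 4 adapts that idea, with scenarios in place of agents. The backward recursion in Lemma 1 is the standard conjugate form of deterministic storage dynamic programming; see, e.g., [12]. To our knowledge, the pathwise ordering and the dynamic characterization below are new.

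### B. Summary of Results and Contributions

Our main result is that guarded MCO is monotone in information on every sample path, provided that the forecasts contain the truth and shrink over time (Theorem 1). It covers the full model of [1]: one lossy battery, power limits, binding SoC limits, time-of-use rates, and any number of devices. No probability law is assumed.

It follows that, with exact forecasts, a constant salvage value, and ties broken toward MCO, the MPC rewards form a nondecreasing sequence from MCO to the perfect-foresight optimum (Corollary 1).

For shrinking interval forecasts, the policy needs only two deterministic traces. When the intervals are correct, their widths bound its gap to perfect foresight. When they are wrong, the sizes of the misses bound its shortfall relative to MCO (Theorem 2).

Finally, we prove a converse for a lossless, time-invariant prosumer with slack power limits and strictly concave utility, when both net renewables and the salvage value are forecast (Theorem 3). Inside the net-zero zone and before the last three intervals, every admissible, memoryless, monotone rule is a guarded MCO.

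### C. Mathematical Notations and Paper Organization

We write $[x]^+=\max\{x,0\}$ and $[x]^-=[-x]^+$. Projection onto $[l,u]$ is $\Pi_{[l,u]}$, and $\Pi:=\Pi_{[0,B]}$. The symbol $\partial$ denotes the right derivative.

Sec. II gives the model. Sec. III presents the policy and its guarantees, Sec. IV the converse, and Sec. V an example. Proofs are in the appendices.

## II. Problem Formulation

### A. Prosumer and Tariff Models

We use the model of [1] over intervals $t=0,\dots,T-1$. The battery has SoC $s_t\in[0,B]$, control $e_t\in[-\underline e,\overline e]$, and efficiencies $\tau,\rho\in(0,1]$. Its SoC increment is

$$a_t=s_{t+1}-s_t=\tau[e_t]^+-[e_t]^-/\rho\ \in\ A:=[-\underline e/\rho,\ \tau\overline e].$$

Equivalently, $e_t=E(a_t)$ with $E(a):=[a]^+/\tau-\rho[a]^-$, which is convex and increasing. A next SoC $x$ is *feasible* from $s$ if $x\in[0,B]$ and $x-s\in A$.

The $K$ devices have a concave utility $U_t$. The retail and export rates satisfy $\pi_t^+>\pi_t^-\ge0$. If $y$ units of energy are available locally, the best surplus is

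$$S_t(y):=\max_{\mathbf 0\preceq\mathbf d\preceq\overline{\mathbf d}}\Big\{U_t(\mathbf d)-\pi_t^+[\mathbf 1^\top\mathbf d-y]^++\pi_t^-[\mathbf 1^\top\mathbf d-y]^-\Big\}.$$

This function is concave, with slopes in $[\pi_t^-,\pi_t^+]$. Given the renewable output $g_t$, the stage reward

$$h_t(a):=S_t\big(g_t-E(a)\big) \tag{1}$$

is therefore concave and Lipschitz on $A$. With salvage value $\gamma$, the realized reward is, up to a constant,

$$R=\sum_{t=0}^{T-1}h_t(s_{t+1}-s_t)+\gamma s_T. \tag{2}$$

Its maximum under perfect foresight is denoted by $R^\sharp$.

### B. Myopic Co-optimization

Fix an *anchor price* $\lambda$. Let $m_t$ be a maximizer of $h_t(a)+\lambda a$ on $A$, selected independently of the SoC and of any forecast. MCO moves the SoC from $s$ to

$$b_t(s):=\Pi(s+m_t).$$

We denote its reward by $R^{\rm MCO}$.

The algorithm of [1] takes $\lambda=\gamma$ and assumes $\pi_t^-\le\tau\gamma\le\gamma/\rho\le\pi_t^+$. If $f_t(q)$ is the smallest optimal total demand at price $q$, it corresponds to

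$$m_t=\tau\min\{[g_t-f_t(\tau\gamma)]^+,\overline e\}-\tfrac1\rho\min\{[f_t(\gamma/\rho)-g_t]^+,\underline e\}. \tag{3}$$

### C. Forecast Model

A *scenario* $\omega$ consists of concave Lipschitz stage rewards $h_0^\omega,\dots,h_{T-1}^\omega$ on $A$ and a real salvage value $\gamma^\omega$. Thus renewables, utilities, and rates may all be uncertain. The true scenario is $\omega^*$.

A *forecast* at $t$ is a nonempty set $\Omega_t$ of scenarios that agree with the observations up to and including interval $t$. A stream $\Omega=(\Omega_t)$ is **reliable** if

$$\Omega_0\supseteq\Omega_1\supseteq\dots\supseteq\Omega_{T-1}\ni\omega^*.$$

Forecasts that contain the truth can always be made reliable by intersecting each with its predecessors. A stream $\Omega'$ is **sharper** than $\Omega$ if $\Omega'_t\subseteq\Omega_t$ for all $t$.

The perfect-foresight values of a scenario are $V_T^\omega(x)=\gamma^\omega x$ and

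$$V_t^\omega(s)=\max_{x\text{ feasible}}\big\{h_t^\omega(x-s)+V_{t+1}^\omega(x)\big\}. \tag{4}$$

Let $\underline x_t^\omega(s)$ and $\overline x_t^\omega(s)$ be the smallest and largest maximizers in (4).

## III. Guarded Myopic Co-optimization

Define the lower and upper *guards*

$$\underline x_t(s):=\inf_{\omega\in\Omega_t}\underline x_t^\omega(s),\qquad \overline x_t(s):=\sup_{\omega\in\Omega_t}\overline x_t^\omega(s).$$

**Guarded MCO** moves the SoC to

$$G_t(s):=\Pi_{[\underline x_t(s),\,\overline x_t(s)]}\big(b_t(s)\big) \tag{5}$$

and chooses consumption to attain (1). It stores more than MCO only when every scenario calls for more, and then by the least amount that any scenario calls for. The same holds for storing less. We denote its realized reward by $R(\Omega)$.

### A. Monotonicity in Information

**Theorem 1 (Sharper reliable forecasts never hurt).** *Fix an anchor, an initial SoC, a true scenario, and a reliable stream $\Omega$.*

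*(a) Every schedule in which $s_{t+1}$ lies between $b_t(s_t)$ and $G_t(s_t)$ for all $t$ earns at most $R(\Omega)$.*

*(b) If $\Omega'$ is reliable and sharper than $\Omega$, then*

$$R^{\rm MCO}\le R(\Omega)\le R(\Omega')\le R^\sharp.$$

*The last inequality is an equality when $\Omega'_t=\{\omega^*\}$ for all $t$.*

*Proof:* See Appendix A.

The schedule in part (a) may be chosen with hindsight. Thus no way of stopping short of the guards would have earned more.

The theorem applies even without a weather forecast. Solar output is zero at night and is at most the inverter rating by day. These facts give a reliable stream. The resulting policy needs no statistical information, like MCO, and earns at least as much on every path.

### B. Monotonicity in the Look-Ahead Window

Let $\mathrm{MPC}(M)$ know the stage rewards of intervals $t,\dots,k-1$, where $k=\min\{t+M,T\}$. It maximizes their sum plus $\gamma s_k$ and implements the first move. Among optimal first moves, it takes the one nearest to that of MCO with anchor $\gamma$. Let $R_M$ be its realized reward.

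**Corollary 1 (Longer exact windows never hurt).** *On every sample path,*

$$R^{\rm MCO}=R_1\le R_2\le\dots\le R_T=R^\sharp.$$

*Proof:* See Appendix A.

A loss of MPC to MCO, such as that reported in [1], therefore cannot be caused by the short window alone. It must come from forecast errors, a different terminal value, or a different treatment of ties.

### C. Interval Forecasts and Implementation Complexity

Suppose now that only the renewables are uncertain, and use the MCO of [1], given by (3). At time $t$, the forecaster announces bands $[\underline g_{k|t},\overline g_{k|t}]$ for $k>t$. For each $k$, these shrink as $t$ grows. They need not contain the truth. Define the initial width and the miss by

$$w_k:=\overline g_{k|0}-\underline g_{k|0},\qquad \delta_k:=\operatorname{dist}\big(g_k,[\underline g_{k|k-1},\overline g_{k|k-1}]\big).$$

**Theorem 2 (Shrinking interval forecasts).**

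*(a) The lower guard is the smallest optimal next SoC for the single trace $(\overline g_{k|t})_{k>t}$. The upper guard is the largest optimal next SoC for $(\underline g_{k|t})_{k>t}$.*

*(b) If all misses are zero, then*

$$R(\Omega)\ge\max\Big\{R^{\rm MCO},\ R^\sharp-\sum_{k=1}^{T-1}(\pi_k^+-\pi_k^-)\,w_k\Big\}.$$

*(c) For arbitrary misses, with $\overline\pi:=\max_t\pi_t^+$,*

$$R(\Omega)\ge R^{\rm MCO}-\frac{\overline\pi}{\tau\rho}\sum_{k=1}^{T-1}\delta_k.$$

*Proof:* See Appendix A.

The guards can be found by backward clipping. Let $\alpha_k(p)$ be the largest maximizer of $h_k(a)+pa$ for a given trace. It is given by (3) with $p$ in place of $\gamma$, reading $f_k(q)$ as $-\infty$ for $q\ge\pi_k^+$ and as $+\infty$ for $q<\pi_k^-$. Set

$$r_T(p)=B\cdot\mathbb 1\{p<\gamma\},\qquad r_k(p)=\Pi\big(r_{k+1}(p)-\alpha_k(p)\big).$$

By Lemma 1, a trial SoC $x$ with marginal cost $p=-\partial h_t(x-s)$ lies below the lower guard exactly when $x<r_{t+1}(p)$ for the upper trace. Given $p$, this test takes $O(TK)$ operations, and bisection locates the guard. The upper guard is symmetric.

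## IV. Solution Structure and Insights

### A. Why a Constant Anchor Works

Suppose the guard makes the prosumer store an extra unit at marginal cost $p>\lambda$. Every scenario then contains a later use for that unit worth more than $p$. Since forecasts only shrink, the later guards protect the unit until such a use arrives. At that point the policy releases the unit unless a better use is certain, because its default value $\lambda$ is below $p$.

If the default value had meanwhile risen above $p$, the policy could keep the unit on speculation and lose its investment. The next result turns this observation into a converse.

### B. Uniqueness in a Special Case

Assume $\tau=\rho=1$, $\overline e,\underline e\ge B$, and $K=1$. Let the rates and utility be time-invariant, with $U$ strictly concave, continuously differentiable, and satisfying $U'(0)\ge\pi^+>\pi^-\ge U'(\overline d)$. Then $S$ is continuously differentiable. It is strictly concave on

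$$I:=\big(f(\pi^+),f(\pi^-)\big),$$

the interior of the *net-zero zone*, where the prosumer neither imports nor exports.

Scenarios range over all real sequences $(g_t)$, interpreted as renewables net of inflexible load, and all salvage values in $[\pi^-,\pi^+]$.

A *memoryless rule* selects the next SoC from $t$, the current SoC, and the forecast of the data from interval $t$ onward. No continuity is assumed. We consider two properties.

- The rule is **admissible** if its choice always lies between the guards. For any other choice, some alternative is strictly better in (4) for every scenario.
- The rule is **monotone** if, from every starting interval and SoC and for every true scenario, replacing a reliable stream by a sharper reliable stream never lowers the reward.

Guarded MCO has both properties for every anchor, by (5) and Theorem 1. Call a forecast *interior* at SoC $s$ if $s+g_t-x\in I$ for both guards $x$.

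**Theorem 3 (Uniqueness).** *In this special case, let a memoryless rule be admissible and monotone. Then there is one constant $\lambda\in[\pi^-,\pi^+]$ such that, for all $t\le T-4$, all $s$, and all interior forecasts, the rule selects*

$$\Pi_{[\underline x_t(s),\,\overline x_t(s)]}\big(s+g_t-f(\lambda)\big).$$

*That is, it coincides there with guarded MCO with anchor $\lambda$.*

*Proof:* See Appendix B.

Neither property mentions myopia or an energy price. Together they force both, and they exclude a default price that varies with time or SoC within the stated range.

## V. Numerical Example

The following example can be evaluated exactly. Take a lossless battery with $B=\overline e=\underline e=1$ and $s_0=0$. Let $T=3$ and $(\pi^-,\gamma,\pi^+)=(1,4,7)$. There is one device, with $\overline d=3$, $U_0(d)=7d-d^2/2$, and $U_1(d)=U_2(d)=8d$. The renewables are $(3,\,3-D,\,4)$, where the deficit $D\in[0,1]$ is unknown at time 0.

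Suppose $y$ is stored in interval 0 and the remaining moves are optimal. Relative to the problem without SoC limits, the loss is

$$y^2/2+3|y-D|.$$

The first term comes from reduced consumption. The second comes from importing in interval 1 if $y<D$, or exporting in interval 2 if $y>D$.

| Controller | Stored $y$ | Loss |
|---|---|---|
| MCO | $0$ | $3D$ |
| Guarded MCO, band $[\underline D,\overline D]\subseteq[0,1]$ containing $D$ | $\underline D$ | $3D-(3\underline D-\underline D^2/2)$ |
| MPC, point forecast $\hat D\in[0,1]$ | $\hat D$ | $\hat D^2/2+3\lvert\hat D-D\rvert$ |
| Perfect foresight | $D$ | $D^2/2$ |

The guarded loss falls from that of MCO to that of perfect foresight as the band tightens. Any positive point forecast loses to MCO when $D=0$.

Corollary 1 also fails if exact forecasts are replaced by the exact probability law. Let $D=1$ with probability $1/3$ and $D=0$ otherwise. A two-interval stochastic look-ahead with salvage value $\gamma$ minimizes $y^2/2+(1-y)$, so it stores $y=1$. Its expected loss is $5/2$, whereas that of MCO is $1$.

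## VI. Conclusion

Projecting the MCO action onto the range of scenario-optimal actions yields a controller whose realized reward never falls when reliable forecasts are sharpened. The result orders all exact-forecast MPC windows under a constant salvage value and myopic tie-breaking. In the special case of Sec. IV, the same property singles out MCO as the default action.

Several limitations remain. The proofs use a single storage state and concave stage rewards. Guarded MCO need not maximize the expected reward when a probability law is known. The converse does not cover losses, binding power limits, rules with memory, or rules defined only for a known salvage value.

## Appendix A: Preliminaries and Proofs

### A. Preliminary: Lemmas 1–3

For a concave Lipschitz $V$ on $[0,B]$, define the *reserve* $r_V(p)$ as the smallest maximizer of $V(x)-px$. For $x<B$, we have $x<r_V(p)$ if and only if $\partial V(x)>p$.

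For a stage reward $h$, let $\alpha(p)$ be the largest maximizer of $h(a)+pa$ on $A$. Set

$$(\mathcal TV)(s):=\max_{x\text{ feasible}}\{h(x-s)+V(x)\},$$

and let $x^*(s)$ be the smallest maximizer.

**Lemma 1 (One deterministic step).**

1. *The smallest and largest maximizers are nondecreasing and 1-Lipschitz in $s$. The function $\mathcal TV$ is concave and Lipschitz.*
2. *Let $x$ be feasible but not the largest feasible point, and let $p=-\partial h(x-s)$. Then $x<x^*(s)$ if and only if $x<r_V(p)$.*
3. $r_{\mathcal TV}(p)=\Pi\big(r_V(p)-\alpha(p)\big)$.
4. *If $s+\alpha(p)\le r_V(p)$, then $s+\alpha(p)\le x^*(s)\le r_V(p)$.*

*Proof.* (1) Extreme maximizers are nondecreasing in a parameter when the objective has increasing differences and the endpoints of the feasible interval are nondecreasing [13]. By concavity, this applies to $h(x-s)+V(x)$ with variable $x$ and parameter $s$. It also applies to $h(a)+V(s+a)$ with variable $-a$. Hence both $x$ and $s-x$ are nondecreasing in $s$ along either extreme maximizer. This also shows that $\mathcal TV$ is Lipschitz. Partial maximization preserves concavity.

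(2) Both conditions say that $\partial h(x-s)+\partial V(x)>0$.

(3) With $a=x-s$,

$$h(x-s)+V(x)-ps=[h(a)+pa]+[V(x)-px]. \tag{6}$$

Allow $s$ to range over $[0,B]-A$. The maximizers of the concave function $\mathcal TV(s)-ps$ are then the differences $x-a$ of maximizers of the two brackets. The smallest is $r_V(p)-\alpha(p)$. Restricting $s$ to $[0,B]$ projects this point onto $[0,B]$.

(4) For $x$ below $s+\alpha(p)$, the first bracket in (6) is nondecreasing in $x$ and the second is strictly increasing. For $x$ above $r_V(p)$, both are nonincreasing. The point $s+\alpha(p)$ is feasible whenever a smaller point is, and $r_V(p)$ is feasible whenever a larger point is. The claim follows. ∎

By part 1, both guards and $G_t$ are nondecreasing and 1-Lipschitz in $s$.

Fix a reliable stream and put $\Omega_T=\{\omega^*\}$. Let $J_t$ be the realized reward-to-go of guarded MCO:

$$J_T=V_T^{\omega^*},\qquad J_t(s)=h_t\big(G_t(s)-s\big)+J_{t+1}\big(G_t(s)\big).$$

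These functions are continuous but need not be concave. Write $r_t^\omega$ for the reserve of $V_t^\omega$, and define

$$\theta_t(p):=\inf_{\omega\in\Omega_t}r_t^\omega(p).$$

The next lemma says that, for prices at or above the anchor, the causal policy collects any marginal value that all scenarios promise.

**Lemma 2 (Certain value is realized).** *For every $t$ and every $p\ge\lambda$, the function $J_t(s)-ps$ is nondecreasing on $[0,\theta_t(p)]$.*

*Proof.* At $t=T$, this follows from the definition of the reserve. Assume the claim at $t+1$. Put $\alpha=\alpha_t(p)$ and $\vartheta=\inf_{\omega\in\Omega_t}r_{t+1}^\omega(p)$. Since $\Omega_{t+1}\subseteq\Omega_t$, we have $\vartheta\le\theta_{t+1}(p)$.

All scenarios in $\Omega_t$ share $h_t$, so Lemma 1(3) gives $\theta_t(p)=\Pi(\vartheta-\alpha)$. If this is zero, there is nothing to prove. Otherwise, every $s\in[0,\theta_t(p)]$ satisfies $s+\alpha\le\vartheta$. Applying Lemma 1(4) to each scenario and taking the infimum yields

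$$s+\alpha\le\underline x_t(s)\le\vartheta. \tag{7}$$

Since $p\ge\lambda$, we have $\alpha\ge m_t$. Thus $b_t(s)\le\max\{0,s+m_t\}\le\underline x_t(s)$, and so $G_t(s)=\underline x_t(s)$. With $a(s):=\underline x_t(s)-s$,

$$J_t(s)-ps=\big[h_t(a(s))+pa(s)\big]+\big[J_{t+1}(\underline x_t(s))-p\underline x_t(s)\big].$$

As $s$ grows, $a(s)$ is nonincreasing and stays at or above $\alpha$, by (7). The first bracket is therefore nondecreasing. Meanwhile $\underline x_t(s)$ is nondecreasing and stays at or below $\theta_{t+1}(p)$. The second bracket is nondecreasing by induction. ∎

**Lemma 3 (Moving toward the guard helps).** *The function $Q(x):=h_t(x-s)+J_{t+1}(x)$ does not decrease as $x$ moves from $b_t(s)$ to $G_t(s)$.*

*Proof.* Suppose $G_t(s)>b_t(s)$, so that $G_t(s)=\underline x_t(s)$. Take $x\in[b_t(s),G_t(s))$ and put $p=-\partial h_t(x-s)$. Since $b_t(s)<B$, we have $x-s\ge m_t$, and hence $p\ge\lambda$.

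By Lemma 1(2), $x<r_{t+1}^\omega(p)$ for every $\omega\in\Omega_t$. Therefore $x\le\theta_{t+1}(p)$. By Lemma 2, $J_{t+1}(y)-py$ is nondecreasing for $y\le x$. By concavity, so is $h_t(y-s)+py$. Their sum $Q$ is thus nondecreasing on $[b_t(s),x]$. Let $x\uparrow G_t(s)$ and use continuity.

If $G_t(s)<b_t(s)$, apply the reflection $s\mapsto B-s$, $h(a)\mapsto h(-a)$, $\gamma^\omega\mapsto-\gamma^\omega$, $\lambda\mapsto-\lambda$, $m_t\mapsto-m_t$. It exchanges the guards and changes each scenario's reward only by a constant. ∎

### B. Proof of Theorem 1

For a schedule as in (a), Lemma 3 gives

$$h_t(s_{t+1}-s_t)+J_{t+1}(s_{t+1})\le J_t(s_t).$$

Summing over $t$ bounds its reward by $J_0(s_0)=R(\Omega)$.

MCO is such a schedule, so $R^{\rm MCO}\le R(\Omega)$. Next, the guard interval of $\Omega'$ is contained in that of $\Omega$. Hence $G_t(s)$ lies between $b_t(s)$ and the corresponding move $G'_t(s)$, for every $s$. Part (a), applied to $\Omega'$, gives $R(\Omega)\le R(\Omega')$.

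Every feasible schedule earns at most $R^\sharp$. With singleton forecasts, every move is optimal in (4), and $R^\sharp$ is attained. ∎

### C. Proof of Corollary 1

Let $\omega(k)$ have the true stage rewards before interval $k$, stage rewards $-\gamma a$ from $k$ onward, and salvage value $\gamma$. Then $V_k^{\omega(k)}(x)=\gamma x$ and $\omega(T)=\omega^*$. The stream

$$\Omega_t^M:=\{\omega(j):\min\{t+M,T\}\le j\le T\}$$

is reliable and becomes sharper as $M$ grows. By Theorem 1, it suffices to show that its guarded MCO with $\lambda=\gamma$ is $\mathrm{MPC}(M)$.

Let $k=\min\{t+M,T\}$ and $j\ge k$. For $p\ge\gamma$, we have $r_k^{\omega(k)}(p)=0\le r_k^{\omega(j)}(p)$. The two scenarios agree before $k$, so Lemma 1(3) gives

$$r_{t+1}^{\omega(k)}(p)\le r_{t+1}^{\omega(j)}(p).$$

Write $b=b_t(s)$. Any $x\in[b,\underline x_t^{\omega(k)}(s))$ has marginal cost at least $\gamma$, as in the proof of Lemma 3. By Lemma 1(2), it also lies below $\underline x_t^{\omega(j)}(s)$. This and its reflection give

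$$\max\{b,\underline x_t\}=\max\{b,\underline x_t^{\omega(k)}\},\qquad \min\{b,\overline x_t\}=\min\{b,\overline x_t^{\omega(k)}\}.$$

Since $\Pi_{[l,u]}(b)=\max\{b,l\}+\min\{b,u\}-b$, the guarded move is the optimal move for $\omega(k)$ nearest to $b$. This is the move of $\mathrm{MPC}(M)$. For $M=1$, the point $b$ is itself optimal. For $M=T$, the forecasts are singletons. ∎

### D. Proof of Theorem 2

*Part (a).* Display the renewable output as an argument. For $g<g'$, concavity of $S_k$ shows that $h_k(a;g')-h_k(a;g)$ is nondecreasing in $a$. Hence $\alpha_k(p;g)$ is nondecreasing in $g$.

By Lemma 1(3), raising future renewables weakly lowers every reserve, and therefore weakly lowers $\partial V_{t+1}$. Both extreme maximizers in (4) are thus nonincreasing in future renewables.

*Part (b).* Theorem 1 gives the first bound. It also lets us assume, for the second, that the initial bands are never refined.

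Let $V_t^{\rm hi}$ and $V_t^{\rm lo}$ be the values for the upper and lower traces, so that $\partial V_t^{\rm hi}\le\partial V_t^{\rm lo}$. For $t\ge1$, define a concave $W_t$ by $W_t(0)=0$ and

$$\partial W_t=\operatorname{median}\{\partial V_t^{\rm hi},\ \gamma,\ \partial V_t^{\rm lo}\}.$$

Then $W_T(x)=\gamma x$. The reserve of $W_t$ is that of $V_t^{\rm hi}$ for $p\ge\gamma$ and that of $V_t^{\rm lo}$ for $p<\gamma$.

By (a), $G_t(s)$ is the median of maximizers of three concave objectives. The derivative of $h_t(x-s)+W_{t+1}(x)$ is the median of their derivatives. It is therefore nonnegative to the left of $G_t(s)$ and nonpositive to the right. So $G_t(s)$ attains $(\mathcal T_tW_{t+1})(s)$, where $\mathcal T_t$ uses the true $h_t$.

Put $\Delta_t:=\mathcal T_tW_{t+1}-W_t$. Telescoping shows that any schedule earns at most

$$(\mathcal T_0W_1)(s_0)+\sum_{t=1}^{T-1}\Delta_t(s_t),$$

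with equality for guarded MCO. Hence $R^\sharp-R(\Omega)\le\sum_{t\ge1}\int_0^B|\partial\Delta_t|\,dx$.

Write $[\underline g,\overline g]$ for the band of interval $t$. By Fubini's theorem, Lemma 1(3), and Fubini's theorem again,

$$\begin{aligned}
\int_0^B|\partial\Delta_t|\,dx
&=\int_{\mathbb R}\big|r_{\mathcal T_tW_{t+1}}(p)-r_{W_t}(p)\big|\,dp\\
&\le\int_{\mathbb R}\big[\alpha_t(p;\overline g)-\alpha_t(p;\underline g)\big]\,dp\\
&=\int_A\partial\big[h_t(a;\overline g)-h_t(a;\underline g)\big]\,da.
\end{aligned}$$

The function in the last bracket takes values in $[\pi_t^-w_t,\pi_t^+w_t]$. The integral is therefore at most $(\pi_t^+-\pi_t^-)w_t$.

*Part (c).* Hold the announced bands fixed. Each $h_t$ has slopes in $[-\overline\pi/\tau,0]$, and $0\le\gamma\le\overline\pi/\tau$. Any policy whose SoC maps are nondecreasing and 1-Lipschitz has, by backward induction, a reward-to-go with slopes in $[0,\overline\pi/\tau]$. This covers MCO, guarded MCO, and the values (4).

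In terms of the control $e$, the objective in (4) is

$$S_t(g_t-e)+V_{t+1}^\omega\big(s+\tau[e]^+-[e]^-/\rho\big).$$

Its second term is concave because $V_{t+1}^\omega$ is concave and nondecreasing. As in Lemma 1(1), its extreme maximizers are nondecreasing and 1-Lipschitz in $g_t$. The MCO control has the same property by (3). So does the guarded control, which is a median of three such controls.

Thus, for either policy, raising one $g_t$ by $\delta$ raises $e_t$ by some $\eta\in[0,\delta]$ and raises the next SoC by at most $\eta/\rho$. The total reward rises by an amount between zero and

$$\overline\pi(\delta-\eta)+\frac{\overline\pi\eta}{\tau\rho}\le\frac{\overline\pi\delta}{\tau\rho}.$$

The difference between the two policies' rewards therefore changes by at most $\overline\pi\delta/(\tau\rho)$.

Now move each $g_k$ to the nearest point of its last band. The bands are reliable for the modified path, on which the difference is nonnegative by Theorem 1. Moving the coordinates back one at a time proves (c). ∎

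## Appendix B: Proof of Theorem 3

Fix an admissible monotone memoryless rule. Two kinds of continuation value are available, up to additive constants.

- **Linear.** If all remaining renewables equal $c$ and the salvage value is $S'(c)$, idling is optimal. The value is $S'(c)x$.
- **Curved.** Precede a linear continuation of slope $\pi^-$ by one interval with renewable output $c$. Emptying the battery in that interval is optimal. The value is $S(x+c)$.

For given $(t,s,g)$, put

$$Z:=\{x\in[0,B]:s+g-x\in I\},\qquad Q^\omega(x):=S(s+g-x)+V_{t+1}^\omega(x).$$

Each $Q^\omega$ is concave, $(\pi^+-\pi^-)$-Lipschitz, and strictly concave on $Z$. A maximizer in $Z$ is therefore unique, and we call it the scenario's *peak*. Every point of $Z$ is the peak of a linear continuation.

**Lemma 4 (Existence of a target).** *If $Z\ne\emptyset$, there is a point $\beta_t(s,g)$ such that, for every interior forecast, the rule projects $\beta_t(s,g)$ onto the guard interval.*

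*Proof.* Write $\mu(\Omega)$ for the rule's choice at $(t,s,g)$. Compare two streams that both reveal the truth in the next interval. Admissibility makes all later moves optimal, so monotonicity gives

$$Q^\omega(\mu(\Omega'))\ge Q^\omega(\mu(\Omega))\qquad\text{whenever }\omega\in\Omega'\subseteq\Omega. \tag{8}$$

Let $\Omega^0$ contain all scenarios with a peak in $Z$. Define $\beta:=\mu(\Omega^0)$, which lies in the closure of $Z$.

Let $\Omega$ be interior with guards $l\le u$, and let $y=\mu(\Omega)\in[l,u]$. We prove $y\le\max\{\beta,l\}$. The symmetric argument gives $y\ge\min\{\beta,u\}$, and together these give $y=\Pi_{[l,u]}(\beta)$.

Suppose $y>\max\{\beta,l\}$. If $\beta>l$, some $\omega\in\Omega$ has its peak below $\beta$. Then $Q^\omega(y)<Q^\omega(\beta)$, contrary to (8).

If $\beta\le l$, put $l'=(l+y)/2$ and

$$\kappa:=\int_{l'}^y\big[S'(s+g-v)-S'(s+g-l')\big]\,dv>0.$$

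Every scenario with a peak $x\le l'$ satisfies $Q^\omega(y)\le Q^\omega(x)-\kappa$, by concavity of $V_{t+1}^\omega$.

Choose $0<\delta<l'-l$ with $2\delta(\pi^+-\pi^-)<\kappa$. Take a partition $\beta=z_0<\dots<z_n=l$ of mesh at most $\delta$, allowing $n=0$, and set $z_{n+1}=l$. For $1\le k\le n$, let $\Omega^k$ contain the scenarios of $\Omega^0$ with peaks at least $z_k$. Let $\Omega^{n+1}=\Omega$. These sets are nested, and admissibility gives $y_k:=\mu(\Omega^k)\ge z_k$.

Let $k\ge1$ be the first index with $y_k\ge y$. Choose $\omega\in\Omega^k$ with peak $x\in[z_k,z_k+\delta]$. There are two cases.

- If $y_{k-1}\ge x$, then $Q^\omega(y_{k-1})>Q^\omega(y)$, because $y_{k-1}<y$.
- If $y_{k-1}<x$, then $x-y_{k-1}\le2\delta$, so $Q^\omega(y_{k-1})>Q^\omega(x)-\kappa\ge Q^\omega(y)$.

In both cases $Q^\omega(y_{k-1})>Q^\omega(y)\ge Q^\omega(y_k)$, contrary to (8). ∎

It remains to show that all targets come from one consumption level. Call $(x,c)\in(0,B)\times I$ a *down pair* at $t$ if some $(s,g)$ satisfies $s+g-x=c$ and $\beta_t(s,g)<x$. At such a pair, the target is to store less and consume more than $c$. Define an *up pair* with $\beta_t(s,g)>x$ instead.

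**Lemma 5 (Targets persist).** *Let $(x,c)$ be a down pair at $t\le T-3$. Take $y\in(0,B)$ and $c'\in I$ with $c'<c$, and put $g'=y+c'-x$. For all sufficiently small $|\varepsilon|$, with at most one exception,*

$$\beta_{t+1}(x+\varepsilon,g')<y+\varepsilon.$$

*For these $\varepsilon$, $(y+\varepsilon,c')$ is a down pair at $t+1$. The same statement holds for up pairs, with $c'>c$ and the displayed inequality reversed.*

*Proof.* Let $(s,g)$ witness the down pair, and suppose $\varepsilon_1<\varepsilon_2$ are two exceptions. Put

$$x_i=x+\varepsilon_i,\qquad y_i=y+\varepsilon_i,\qquad c_i=c-\varepsilon_i,\qquad \delta=\varepsilon_2-\varepsilon_1.$$

In a sufficiently small fixed neighborhood of zero, we have $x_i,y_i\in(0,B)$, $c_i\in I$, $x_i>\beta_t(s,g)$, and $3\delta<c_1-c'$.

Define two scenarios with $g_t=g$ and $g_{t+1}=g'$ by the continuations

$$V_{t+2}^{\omega^+}(v)=S'(c')v,\qquad V_{t+2}^{\omega^-}(v)=S(c_1+v-y_1),$$

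up to constants.

*Interval $t+1$.* Moving from $x_i$ to $v$ leaves $c'+y_i-v$ for consumption. The peak of $\omega^+$ is $y_i$. The peak of $\omega^-$ equalizes consumption in intervals $t+1$ and $t+2$, unless $v=0$ is reached first. It lies below $y_i$, and its consumption lies in

$$\big[c',\,(c'+c_1+\delta)/2\big]\subset[c',c_2).$$

Hence $\{\omega^+,\omega^-\}$ is interior, with upper guard $y_i$. Since $\varepsilon_i$ is an exception, Lemma 4 shows that the rule moves from $x_i$ to $y_i$.

*Interval $t$.* By the envelope theorem, $(V_{t+1}^{\omega^\pm})'(x_2)$ equals $S'$ at the optimal consumption just found. It therefore lies in $(S'(c_2),S'(c')]$. By concavity, both scenarios have their time-$t$ maximizers at or above $x_2$, with consumption in $[c',c_2]\subset I$.

Let $\omega_i$ be a linear scenario with time-$t$ peak $x_i$. Compare the two interior forecasts

$$\{\omega^+,\omega^-,\omega_2,\omega_1\}\ \supset\ \{\omega^+,\omega^-,\omega_2\}.$$

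By Lemma 4, they lead to $x_1$ and $x_2$, respectively. Continue both streams with $\{\omega^+,\omega^-\}$ at $t+1$ and with the truth $\{\omega^-\}$ afterward. Both streams are reliable. Up to a common constant, the first earns

$$S(c_1)+S(c')+S(c_1),$$

while the sharper one earns

$$S(c_1-\delta)+S(c')+S(c_1+\delta).$$

The latter is strictly smaller because $c_1\in I$. This contradicts monotonicity.

The statement for up pairs follows from the reflection $s\mapsto B-s$, $g\mapsto-g$, $S(v)\mapsto S(-v)$, $\gamma^\omega\mapsto-\gamma^\omega$, which preserves every property used above. ∎

*Completion of the proof.* Consider a down pair with consumption $c$ and an up pair with consumption $\tilde c$, each at a time no later than $T-4$. We claim that $c\le\tilde c$.

Otherwise, fix $c^*\in(\tilde c,c)$. Use Lemma 5 to carry both pairs forward to time $T-3$, keeping the down consumption above $c^*$ and the up consumption below it. In the last step, use $y=B/2$ and a common nonexceptional $\varepsilon$. The two pairs then have the same SoC $z$.

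Apply the lemma once more to each pair, with $y=B/2$ and $c'=c^*$. Both applications use the same $g'$. For some small $\varepsilon$, the target $\beta_{T-2}(z+\varepsilon,g')$ is then both below and above $B/2+\varepsilon$. This contradiction proves the claim.

There is therefore a point $\hat c$ in the closure of $I$ that is at least every down consumption and at most every up consumption, over all $t\le T-4$. Set $\lambda=U'(\hat c)$, so that $\hat c=f(\lambda)$.

Suppose that, for some interior forecast at $t\le T-4$, the points $\beta_t(s,g)$ and $s+g-\hat c$ had different projections onto the guard interval. Some $x$ strictly inside that interval would lie strictly between them. Then $(x,\,s+g-x)$ would be a down pair with consumption above $\hat c$, or an up pair with consumption below $\hat c$. Both are impossible. The projections coincide, and Lemma 4 proves the theorem. ∎

## References

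[1] A. S. Alahmed, L. Tong, and Q. Zhao, "Co-optimizing distributed energy resources in linear complexity under net energy metering," arXiv:2208.09781.

[2] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, 1953.

[3] D. P. Bertsekas, *Reinforcement Learning and Optimal Control*. Athena Scientific, 2019.

[4] J. Pinter, M. Beichter, R. Mikut, F. Zahn, and V. Hagenmeyer, "Averaging favors MPC: How typical evaluation setups overstate MPC performance for residential battery scheduling," arXiv:2510.25373.

[5] J. de Miguel Rodriguez et al., "Mapping high-performance regions in battery scheduling across data uncertainty, battery design, and planning horizons," arXiv:2604.15360.

[6] J. Cruise, L. Flatley, R. Gibbens, and S. Zachary, "Control of energy storage with market impact: Lagrangian approach and horizons," *Oper. Res.*, vol. 67, 2019.

[7] E. Prat, R. M. Lusby, J. M. Morales, S. Pineda, and P. Pinson, "How long is long enough? Finite-horizon approximation of energy storage scheduling problems," arXiv preprint, 2024.

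[8] T. Cheevaprawatdomrong and R. L. Smith, "Infinite horizon production scheduling in time-varying systems under stochastic demand," *Oper. Res.*, vol. 52, 2004.

[9] M. Lin, A. Wierman, L. L. H. Andrew, and E. Thereska, "Dynamic right-sizing for power-proportional data centers," *IEEE/ACM Trans. Netw.*, vol. 21, 2013.

[10] W. Thomson, "The replacement principle in public good economies with single-peaked preferences," *Econ. Lett.*, vol. 42, 1993.

[11] S. Ching and W. Thomson, "Population-monotonic solutions in public good economies with single-peaked preferences," working paper, University of Rochester.

[12] R. Girard, "Exact value functions and sensitivities for energy storage by fast Legendre transforms," arXiv:2610.31213.

[13] D. M. Topkis, "Minimizing a submodular function on a lattice," *Oper. Res.*, vol. 26, 1978.
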